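# Rank-corrected follow-the-regularized-leader: The Lorentz norm determines second-order regret in multi-armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity- and variance-dependent regret bounds for $k$-armed bandits measure the losses round by round, and so ignore how they are spread over the arms. This study determines the effect of that spread. Let $V_{(1)}\ge\dots\ge V_{(k)}$ be the arms' sums of squared losses over $T$ rounds, in decreasing order. We show that the regret against an adaptive adversary is governed by the Lorentz norm
$$\Lambda(V)\asymp\sum_{j=1}^k\sqrt{V_{(j)}/j}.$$
A parameter-free algorithm achieves regret $O(\mathbb E[\Lambda(V)]+k\log T)$, also when each arm's losses are centered at an unknown value. For every sorted profile, we give a lower bound of $\Omega(\Lambda)$ that holds even if the learner knows the profile. The upper bound refines the best known second-order bound $O(\sqrt{\sum_iV_i\log k})$, and removes its logarithm for every power-law profile except Zipf's law. The same algorithm has variance-dependent logarithmic regret in the stochastic regime. The main tool is a *rank correction*: when the regularization of an arm grows, the arm is charged an extra loss proportional to the square root of its rank.

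## 1 Introduction

In the multi-armed bandit (MAB) problem, a learner repeatedly picks one of $k$ arms and sees only that arm's entry of a loss vector $\ell_t\in[-1,1]^k$. The worst-case regret over $T$ rounds is $\Theta(\sqrt{kT})$ [1, 2]. Data-dependent bounds improve on this rate when the losses are small, sparse, or nearly constant.

For sparse losses, the standard measure is $L_2=\sum_t\|\ell_t\|^2$, which is at most $sT$ if each $\ell_t$ has at most $s$ nonzero entries. Bubeck, Cohen, and Li [3] obtained regret $O(\sqrt{L_2\log k}+k\log T)$ for known $L_2$. Tsuchiya, Ito, and Honda [14] removed the need to know $L_2$. With their stability-penalty-adaptive learning rate, they also obtained a best-of-both-worlds (BOBW) guarantee, meaning that one algorithm is near-optimal in both the stochastic and the adversarial regimes. Nguyen et al. [11] improved the dependence on $T$ in this guarantee and treated the centered quantity $Q_2=\min_\mu\mathbb E\sum_t\|\ell_t-\mu\|^2$.

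These results describe the rows of the $T\times k$ loss matrix. The application that motivates [14], online advertising, also has structure in the columns: some ads receive far more clicks than others. Write $L_2=\sum_iV_i$ with $V_i=\sum_t\ell_{ti}^2$, and call the sorted vector $(V_{(1)},\dots,V_{(k)})$ the *profile*. We ask:

> *How does the optimal regret depend on the profile, and can a learner attain it without knowing the profile?*

Existing bounds leave this open even for a flat profile. Suppose each round has one nonzero loss and each arm is nonzero $T/k$ times. The bounds above give $\sqrt{T\log k}$, and Tsallis-INF [19] gives $\sqrt{kT}$. We will see that the rate for large $T$ is $\sqrt T$.

### 1.1 Contribution of this study

For $v\in\mathbb R_+^k$, define
$$\Lambda(v)=\sum_{j=1}^k\big(\sqrt j-\sqrt{j-1}\big)\sqrt{v_{(j)}},$$
which is within a factor of two of $\sum_j\sqrt{v_{(j)}/j}$. Our results are as follows (see also Table 1).

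- (Section 4) We introduce the rank correction for follow-the-regularized-leader (FTRL) with arm-wise learning rates. It bounds the stability and penalty terms together by the Lorentz norm of the inverse learning rates.
- (Section 5) We give a parameter-free BOBW algorithm with adversarial regret $O(\mathbb E[\Lambda(V(\mu))]+k\log T)$ for all centers $\mu$ simultaneously, where $V_i(\mu)=\sum_t(\ell_{ti}-\mu_i)^2$ (Theorem 2).
- (Section 6) We prove a matching lower bound for every profile (Theorem 4). Hence no symmetric, monotone function of $V$ improves on $\Lambda$ by more than a constant factor. We also show that the gap between $\sqrt{L_2}$ and $\Lambda$ is the price of not knowing *which* arms have large $V_i$, and that the additive term is necessary.

**Table 1.** Leading terms of regret bounds. Here $Q_\infty=\min_\mu\mathbb E\sum_t\|\ell_t-\mu\|_\infty^2$, and $\Delta_i$ and $\sigma_i^2$ are the gap and variance of arm $i$. "Agnostic" means that the data-dependent quantity need not be known.

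| Reference | Agnostic? | Adversarial | Stochastic |
|---|---|---|---|
| Kwon and Perchet [9] ($\ell_t\ge0$); [11] | No | $\sqrt{sT\log(k/s)}$ | – |
| Bubeck et al. [3] | No | $\sqrt{L_2\log k}$, $\sqrt{Q_2\log k}$ | – |
| Ito et al. [8] | Yes | $\sqrt{kQ_\infty\log T}$ | $\sum_{i\ne a^*}(\sigma_i^2/\Delta_i+1)\log T$ |
| Tsuchiya et al. [14] | Yes | $\sqrt{L_2\log k}$ | – |
| Tsuchiya et al. [14] | Yes | $\sqrt{L_2\log k\log T}$ | $s\log T\log(kT)/\Delta_{\min}$ |
| Nguyen et al. [11] | Yes | $\sqrt{sT\log k}$ | $s\log k\log T/\Delta_{\min}$ |
| Nguyen et al. [11] | Yes | $\sqrt{Q_2\log k}$ | $k\log T/\Delta_{\min}$ |
| **Theorem 2** | Yes | $\min_\mu\mathbb E\,\Lambda(V(\mu))$ | $\sum_{i\ne a^*}(\sigma_i^2/\Delta_i+1)\log T$ |
| **Theorem 4** | – | $\Omega(\Lambda(v))$ for each profile $v$ | – |

Further related work is discussed in Appendix A.

## 2 Setup

**Notation.** Let $\mathcal P_k$ be the probability simplex, $e_i$ the $i$-th basis vector, $\mathbf 1$ the all-one vector, and $D_\Phi$ the Bregman divergence of $\Phi$. For $x\in\mathbb R_+^k$, let $N_x(u)=|\{i:x_i>u\}|$. The Lorentz norm of $x$ is
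$$\|x\|_{2,1}=\sum_{j=1}^k\big(\sqrt j-\sqrt{j-1}\big)x_{(j)}=\int_0^\infty\sqrt{N_x(u)}\,du .$$
By the rearrangement inequality it is a maximum of linear forms with nonnegative coefficients, so it is monotone and subadditive. With entrywise square roots, $\Lambda(v)=\|\sqrt v\|_{2,1}$. The notation $O(\cdot)$ hides only absolute constants.

### 2.1 Multi-armed bandits

Let $T\ge k\ge2$. In round $t$, the environment picks $\ell_t\in[-1,1]^k$. The learner draws $A_t$ from a distribution $p_t\in\mathcal P_k$ determined by its past observations, and sees $\ell_{tA_t}$. We write
$$\mathsf{Reg}_T(a)=\mathbb E\sum_{t=1}^T(\ell_{tA_t}-\ell_{ta}),\qquad \mathsf{Reg}_T=\max_a\mathsf{Reg}_T(a)=\mathsf{Reg}_T(a^*).$$
For a deterministic $\mu\in[-1,1]^k$, put $V_i(\mu)=\sum_{t=1}^T(\ell_{ti}-\mu_i)^2$, and let $V=V(0)$.

### 2.2 Considered regimes

The regimes are those of [14].

- In the *adversarial regime*, $\ell_t$ may be random and may depend on all earlier losses and actions.
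- In the *stochastic regime*, the vectors $\ell_t$ are i.i.d. Arm $i$ has variance $\sigma_i^2$ and gap $\Delta_i=\mathbb E[\ell_{ti}-\ell_{ta^*}]$.
- In the *adversarial regime with a $(\Delta,C,T)$ self-bounding constraint* [19], where $\Delta\in[0,2]^k$ and $C\ge0$, we have $\mathsf{Reg}_T\ge\mathbb E\sum_t\Delta_{A_t}-C$.

In the last two regimes, we assume $\Delta_{a^*}=0$ and $\Delta_{\min}=\min_{i\ne a^*}\Delta_i>0$.

## 3 Preliminaries

We use two standard tools, both proved in Appendix B for completeness.

**Optimistic FTRL** [12]. Given hints $m_t\in[-1,1]^k$, vectors $y_t\in\mathbb R^k$, and differentiable convex regularizers $\Phi_t$ that diverge at the boundary of $\mathcal P_k$, let
$$p_t=\arg\min_{p\in\mathcal P_k}\Big\langle m_t+\sum_{s<t}y_s,\,p\Big\rangle+\Phi_t(p).\tag{1}$$

**Lemma 1.** *For every $p^*$ in the relative interior of $\mathcal P_k$,*
$$\sum_{t=1}^T\langle y_t,p_t-p^*\rangle\le\Phi_{T+1}(p^*)-\Phi_1(p_1)+2+\sum_{t=1}^T\Gamma_t,$$
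*where*
$$\Gamma_t=\underbrace{\langle y_t-m_t,p_t-p_{t+1}\rangle-D_{\Phi_t}(p_{t+1},p_t)}_{\text{stability}}+\underbrace{\Phi_t(p_{t+1})-\Phi_{t+1}(p_{t+1})}_{\text{penalty}}.$$

**Domination of processes.** The following is a form of Lenglart's inequality [10].

**Lemma 2.** *Let $(X_t)_{t=0}^T$ be nonnegative and adapted. Let $(Y_t)_{t=0}^T$ be nonnegative, nondecreasing, and predictable, with $Y_0$ constant. Suppose $\mathbb EX_\tau\le\mathbb EY_\tau$ for every stopping time $\tau\le T$. Then, for every such $\tau$ and every $y>0$,*
$$\mathbb P(X_\tau>y)\le2\,\mathbb E\min\{1,Y_\tau/y\},\qquad\text{and}\qquad\mathbb E\sqrt{X_T}\le4\,\mathbb E\sqrt{Y_T}.$$

## 4 Rank correction and regret bound

Suppose that arm $i$ has its own Tsallis regularizer $-\beta_{ti}\sqrt{p_i}$, with $\beta_{ti}^2$ tracking $V_i$, and that only the played arm is updated. Write
$$x_t=p_{tA_t},\qquad\delta_t=\beta_{t+1,A_t}-\beta_{tA_t}\ge0.$$
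The stability and penalty terms of round $t$ are then both of order $\delta_t\sqrt{x_t}$. If the arms take turns having large probability, the sum of these terms can be as large as $\|\beta_{T+1}\|_1$. For a flat profile this is a factor of $\sqrt k$ above our target.

To reduce it, we add an artificial loss $c_t$ to the played arm. This changes the regret bound against arm $a$ by $c_t(\mathbb 1[A_t=a]-x_t)$. The bound gains on every arm and loses only on the comparator. We balance the two effects as follows.

**Definition 1 (Rank correction).** The rank correction in round $t$ is
$$c_t=\int_{\beta_{tA_t}}^{\beta_{t+1,A_t}}\sqrt{N_{\beta_{t+1}}(u)}\,du.\tag{2}$$

In words, the $n$-th arm whose $\beta$ passes a level $u$ pays at rate $\sqrt n$ for passing it. The integrand is a step function, so $c_t$ is computed by sorting $\beta_{t+1}$. Note that $0\le c_t\le\sqrt k\,\delta_t$.

**Theorem 1 (Rank-corrected regret bound).** *Let $\beta_1,\dots,\beta_{T+1}\in\mathbb R_+^k$, where $\beta_{t+1}=\beta_t+\delta_te_{A_t}$ with $\delta_t\ge0$. For any $x_1,\dots,x_T\in[0,1]$, $K>0$, and $a\in[k]$,*
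$$\sum_{t=1}^T\Big(K\delta_t\sqrt{x_t}+c_t\big(\mathbb 1[A_t=a]-x_t\big)\Big)\le\Big(\frac{K^2}2+1\Big)\|\beta_{T+1}\|_{2,1}.$$

*Proof.* Let $J_t=[\beta_{tA_t},\beta_{t+1,A_t})$ and $n(u)=N_{\beta_{t+1}}(u)$. Then $N_{\beta_t}=n-1$ on $J_t$, and $N_{\beta_t}=n$ elsewhere. For $n\ge1$,
$$K\sqrt x-x\sqrt n\le\frac{K^2}{4\sqrt n}\le\frac{K^2}2\big(\sqrt n-\sqrt{n-1}\big).$$
Integrating over $J_t$ gives
$$K\delta_t\sqrt{x_t}-c_tx_t\le\frac{K^2}2\big(\|\beta_{t+1}\|_{2,1}-\|\beta_t\|_{2,1}\big),$$
which telescopes. The intervals $J_t$ with $A_t=a$ are disjoint, and $N_{\beta_{t+1}}\le N_{\beta_{T+1}}$. Hence $\sum_{t:A_t=a}c_t\le\|\beta_{T+1}\|_{2,1}$. ∎

## 5 Best-of-both-worlds guarantee with a profile-dependent bound

### 5.1 Algorithm

We use the regularizer
$$\Phi_t(p)=\sum_{i=1}^k\big(-\beta_{ti}\psi(p_i)+18\,b(p_i)\big),\qquad\psi(x)=x^{1/2}(1-x)^{3/4},\qquad b(x)=\log\frac1{x(1-x)}.$$
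The function $\psi$ is concave (see Appendix C), so $\Phi_t$ is convex.

**Algorithm 1.** Set $\beta_{1i}=2\sqrt k$, $W_{1i}=k$, and $m_{1i}=0$ for all $i$. For $t=1,2,\dots$:

1. Compute $p_t$ by (1), draw $A_t\sim p_t$, and observe $\ell_{tA_t}$.
2. With $i=A_t$, set $x_t=p_{ti}$, $d_t=\ell_{ti}-m_{ti}$, and $w_t=\min\{1/x_t,\ \beta_{ti}^2/4\}$.
3. Leave the other arms unchanged, and update arm $i$ by
$$\beta_{t+1,i}^2=\beta_{ti}^2+w_td_t^2,\qquad W_{t+1,i}=W_{ti}+w_t,\qquad m_{t+1,i}=m_{ti}+\frac{w_td_t}{W_{t+1,i}}.$$
4. Compute $c_t$ by (2), and set $y_t=m_t+(d_t/x_t+c_t)\,e_{A_t}$.

The only input is $k$. Each hint $m_{ti}$ is a weighted mean of $0$ and past losses, so it lies in $[-1,1]$.

### 5.2 Main result

**Theorem 2 (BOBW with a profile-dependent bound).** *In the adversarial regime, Algorithm 1 satisfies, for every $\mu\in[-1,1]^k$,*
$$\mathsf{Reg}_T=O\big(\mathbb E[\Lambda(V(\mu))]+k\log T\big).$$
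*In the stochastic regime, it satisfies*
$$\mathsf{Reg}_T=O\Big(\sum_{i\ne a^*}\Big(\frac{\sigma_i^2}{\Delta_i}+1\Big)\log T+\frac k{\Delta_{\min}}\Big).$$
*Under a $(\Delta,C,T)$ self-bounding constraint, it satisfies $\mathsf{Reg}_T=O(\mathcal R+\sqrt{C\mathcal R})$, where $\mathcal R=\sum_{i\ne a^*}(\log T)/\Delta_i+k/\Delta_{\min}$.*

The constants in our proof are large, and we have not tried to optimize them.

To compare with Table 1, suppose $\sum_iv_i\le L$ and $\max_iv_i\le L/s$ for some $s\in[k]$. The first $s$ terms of $\Lambda(v)$ sum to at most $\sqrt L$. Applying Cauchy–Schwarz to the remaining terms gives
$$\Lambda(v)\le\sqrt L\,\big(1+\sqrt{\log(k/s)}\big).$$
We also have $\Lambda(v)\le\sqrt{k\max_iv_i}$. With Jensen's inequality, these facts give the following.

**Corollary 3.** *Up to an additive $O(k\log T)$, the adversarial regret of Algorithm 1 is simultaneously:*

1. *$O(\sqrt{Q_2\log k})$;*
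2. *$O\big(\sqrt{k\,\mathbb E\max_iV_i(\mu)}\big)$ for every $\mu$, and in particular $O(\sqrt{kQ_\infty})$;*
3. *$O(\sqrt{sT\log(ek/s)})$ if every $\ell_t$ has at most $s$ nonzero entries.*

In item 2, the maximum over arms is outside the sum over rounds. This yields the rate $\sqrt T$ in the example of Section 1. Item 3 is the $s$-agnostic bound asked for in the conclusion of [14].

**Remark.** Since $\Lambda(v)\ge\sqrt{\sum_iv_i}$, the gain over item 1 is at most of order $\sqrt{\log k}$. Consider $v_j\propto j^{-\alpha}$ with total $L$. Direct summation shows that $\Lambda(v)$ is of order $\sqrt L$ for each fixed $\alpha\ne1$, and of order $\sqrt{L\log k}$ for $\alpha=1$. Thus, among power laws, only Zipf's law requires the logarithm.

**Key elements of the proof.** The first step makes the calculation of Section 4 rigorous. Put $K=700$.

**Lemma 3.** *Run Algorithm 1 with any corrections satisfying $0\le c_t\le\sqrt k\,\delta_t$. For every arm $a$,*
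$$\mathsf{Reg}_T(a)\le\mathbb E\sum_{t=1}^T\Big(K\delta_t\psi(x_t)+c_t\big(\mathbb 1[A_t=a]-x_t\big)\Big)+O(k\log T).$$

The second step passes from the estimated profile to the true one. For $\sqrt{L_2}$, Jensen's inequality suffices [14]. It does not apply here, because $\Lambda$ is not concave: heavy-tailed unbiased estimates can turn a flat profile into a Zipf profile. The clipping in $w_t$ prevents this.

**Lemma 4.** *For every $\mu\in[-1,1]^k$, we have $\mathbb E\|\beta_{T+1}\|_{2,1}\le64\big(\mathbb E[\Lambda(V(\mu))]+\sqrt3\,k\big)$.*

Since $\psi(x)\le\sqrt x$, Lemma 3, Theorem 1, and Lemma 4 together prove the adversarial bound of Theorem 2. The two lemmas are proved in Appendices C and D, and the other two regimes are treated in Appendix E.

## 6 Optimality of the profile-dependent bound

**Theorem 4 (Lower bound for every profile).** *Let $v_1\ge\dots\ge v_k\ge0$ and $T\ge v_1+2k$. For every algorithm, which may depend on $v$ and $T$, there is an adversary such that $V_{(j)}\le v_j$ for all $j$ almost surely and*
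$$\mathsf{Reg}_T\ge\Lambda(v)/150.$$

Together with Theorem 2, this shows that the minimax regret for such a profile is $\Theta(\Lambda(v))$ whenever $\Lambda(v)\ge k\log T$. Moreover, suppose an algorithm guarantees $\mathsf{Reg}_T\le\mathbb E[F(V)]$ for some symmetric nondecreasing $F$. Then $F(v)\ge\Lambda(v)/150$ for all $v$ as in the theorem.

**Key elements of the proof.** The adversary hides one good arm in a set that shrinks by a factor of eight in each stage. A stage with $M$ candidates, each spending $h$ in squared loss, costs the learner $\Omega(\sqrt{Mh})$.

The difficulty is that the learner could accumulate evidence across stages. The adversary therefore sets an arm's loss to zero once its likelihood ratio leaves a constant range. It then picks the survivors so that the posterior becomes exactly uniform again. The proof is in Appendix F.

Theorem 4 lets the learner know the sorted budgets. If the learner also knows which arm has which budget, the Lorentz norm drops to the Euclidean norm.

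**Proposition 1.** *Suppose the learner knows $v_1,\dots,v_k>0$ such that $\mathbb EV_i\le v_i$ for each arm $i$. Then regret $O(\sqrt{\sum_iv_i}+k\log T)$ is achievable.*

Finally, an agnostic algorithm cannot avoid the additive term, either in Theorem 2 or in the $L_2$ bound of [14] for signed losses.

**Proposition 2.** *Fix $k$ and $K'>0$, and let $T$ be sufficiently large. If an algorithm satisfies $\mathsf{Reg}_T\le K'\sqrt{L_2}+A$ on all deterministic loss sequences, then $A\ge(k-1)(\log T)/50$.*

Both propositions are proved in Appendix G.

## 7 Conclusion and future work

We showed that the Lorentz norm of the arm-wise second moments determines the regret of MAB, up to constant factors and an additive $O(k\log T)$. The rank correction attains this rate without prior knowledge and keeps logarithmic regret in the stochastic regime.

Three questions remain. First, the adversary in Theorem 4 reacts to the learner's actions, so the theorem does not determine the profile-dependent rate for oblivious adversaries. Second, we do not know whether the term $k/\Delta_{\min}$ in Theorem 2 is needed. Third, it would be interesting to find the analogue of $\Lambda$ for semi-bandits and feedback graphs, where the count $N_\beta(u)$ should presumably be replaced by a combinatorial parameter of the set $\{i:\beta_i>u\}$.

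## Appendix A. Additional related work

**Data-dependent bounds.** Variation bounds for bandits go back to Hazan and Kale [6], and lower bounds in terms of the total variation appear in [5]. Other bounds depend on the best arm alone, through its variation [15] or its cumulative loss. For the latter, Zhang [17] recently removed the logarithmic factor. These bounds single out one arm and are incomparable with ours.

**Ingredients of the algorithm.** Several parts of Algorithm 1 come from earlier work:

- The square-root regularizer is from [1, 19], and the time-invariant log-barrier is from [3].
- Clipping the observed stability at a level set by the learning rate follows [14].
- Arm-wise learning rates appear in [7, 8, 11], and empirical means serve as hints in [8].
- Regularizing the complement $1-p_i$ is due to [18]. It was used in [8] to limit the influence of the optimal arm, which is also its role here.
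- Second-order corrections to the losses are used in [4, 13, 15]. There, the correction of an arm is determined by that arm's own learning rate and errors.

To our knowledge, the dependence of the correction on the rank and the resulting Lorentz norm are new. The hidden good arm in Appendix F follows [2]. The zeroing of arms and the re-flattening of the posterior are what allow the costs of the stages to add up.

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $G_t$ be the objective in (1), and put $H_t=G_t(p_t)-\langle m_t,p_t\rangle$. By definition,
$$H_{t+1}=G_t(p_{t+1})+\langle y_t-m_t,p_{t+1}\rangle+(\Phi_{t+1}-\Phi_t)(p_{t+1}).$$
Optimality of $p_t$ gives $G_t(p_{t+1})\ge G_t(p_t)+D_{\Phi_t}(p_{t+1},p_t)$. Hence $\langle y_t,p_t\rangle\le H_{t+1}-H_t+\Gamma_t$. Now sum over $t$, using $H_1=\Phi_1(p_1)$ and
$$H_{T+1}\le G_{T+1}(p^*)-\langle m_{T+1},p_{T+1}\rangle\le\sum_t\langle y_t,p^*\rangle+\Phi_{T+1}(p^*)+2.\qquad∎$$

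*Proof of Lemma 2.* The first claim is trivial if $Y_0>y$. Otherwise, $\tau'=\max\{t\le T:Y_t\le y\}$ is a stopping time, because $Y$ is predictable and nondecreasing. By Markov's inequality,
$$\mathbb P(X_\tau>y)\le\mathbb P(Y_\tau>y)+\frac{\mathbb EX_{\tau\wedge\tau'}}y\le\mathbb P(Y_\tau>y)+\frac{\mathbb EY_{\tau\wedge\tau'}}y.$$
Each of the last two terms is at most $\mathbb E\min\{1,Y_\tau/y\}$. For the second claim,
$$\mathbb E\sqrt{X_T}=\int_0^\infty\mathbb P(X_T>z^2)\,dz\le2\,\mathbb E\int_0^\infty\min\{1,Y_T/z^2\}\,dz=4\,\mathbb E\sqrt{Y_T}.\qquad∎$$

## Appendix C. Proof of Lemma 3

Let $\mathcal F_t=\sigma(\ell_1,A_1,\dots,\ell_t,A_t,\ell_{t+1})$, with $\ell_{T+1}=0$. Given $\mathcal F_{t-1}$, the loss $\ell_t$ is fixed and $A_t\sim p_t$. When the round is clear, we write $x,d,w,\delta,c$ without the index $t$, and we put $\beta=\beta_{tA_t}$ and $W=W_{tA_t}$.

**Basic facts.** We have $|d|\le2$ and $w\le\beta^2/4$. Hence $\zeta_t:=wd^2/\beta^2\le1$ and $\beta+\delta\le\sqrt2\,\beta$. Since $wd^2=\delta(2\beta+\delta)$,
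$$2\beta\delta\le wd^2\le\tfrac52\beta\delta.\tag{3}$$
Also $w\le1/x$, $\beta\ge2\sqrt k$, and $w\le\beta/(2\sqrt x)$, where the last bound is the geometric mean of the two terms defining $w$. With (3), these give
$$c\le\sqrt k\,\delta\le\frac{|d|}{2x},\qquad\delta\psi(x)\le\delta\sqrt x\le1.\tag{4}$$

By induction $\beta_{ti}^2\le4W_{ti}$, so $w\le W$. Since $\mathbb E[\mathbb 1[A_t=i]\,w_t]\le1$, we have $\mathbb EW_{T+1,i}\le k+T$ and $\mathbb E\beta_{T+1,i}^2\le4(k+T)$. Moreover, $\zeta\le\log_2(1+\zeta)$ on $[0,1]$, and $w/(W+w)\le\log(1+w/W)$. Telescoping and applying Jensen's inequality, we get for each arm $i$
$$\mathbb E\sum_{t:A_t=i}\zeta_t\le\log_2(1+T),\qquad\mathbb E\sum_{t:A_t=i}\frac{w_t}{W_{t+1,i}}\le\log(1+T).\tag{5}$$

**Stability and penalty terms.** We claim that
$$\Gamma_t\le K\delta\psi(x)+2\zeta_t.\tag{6}$$
Write $\bar x=1-x$, $\bar y=1-y$, $r=\min\{x,\bar x\}$, and $\phi=-\beta\psi+18b$. Differentiation gives $r|\psi'(x)|\le\psi(x)$, $b''(y)=y^{-2}+\bar y^{-2}$, and
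$$-\psi''(y)=\psi(y)\Big(\frac1{4y^2}+\frac3{16\bar y^2}+\frac3{4y\bar y}\Big)\ge\frac3{16}\psi(y)\,b''(y).$$

Each unplayed arm contributes only minus a Bregman divergence to $\Gamma_t$, and we drop these contributions. The penalty term equals $\delta\psi(y)$ at $y=p_{t+1,A_t}$, and $\psi(y)\le\psi(x)+\psi'(x)(y-x)$ by concavity. Therefore
$$\Gamma_t\le\delta\psi(x)+\sup_{0<y<1}f(y),\qquad f(y)=G(x-y)-D_\phi(y,x),\qquad G=\frac dx+c-\delta\psi'(x).$$
By (4),
$$r|G|\le\tfrac32|d|\,\frac rx+\delta\psi(x)\le4.$$

If $|y-x|\le r/2$, then $\psi(y)\ge2^{-5/4}\psi(x)$ and $b''(y)\ge4/(9r^2)$. On this interval, therefore,
$$\phi''(y)\ge\kappa:=\frac{\beta\psi(x)/30+8}{r^2}.$$
As $\kappa r/2\ge4/r\ge|G|$, we have $f'(x-r/2)\ge0\ge f'(x+r/2)$. The concave function $f$ thus attains its maximum in this interval, and
$$\sup f\le\frac{G^2}{2\kappa}\le\frac{\frac94d^2r^2/x^2}{\beta\psi(x)/30+8}+\frac{\delta\psi(x)}8.$$
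We bound the first fraction on the right in two cases.

- If $w=1/x$, then $d^2\le\frac52x\beta\delta$ by (3). Also $r\le2x\bar x$ and $x\bar x^2\le\psi(x)^2$. The fraction is at most $675\,\delta x\bar x^2/\psi(x)\le675\,\delta\psi(x)$.
- If $w=\beta^2/4$, then $d^2=4\zeta_t$. Since $r\le x$, the fraction is at most $\frac98\zeta_t$.

This proves (6).

**Summing up.** Let $p^*=(1-1/T)e_a+\mathbf 1/(kT)$. Both $p_i^*$ and $1-p_i^*$ are at least $1/(kT)$, so $\Phi_{T+1}(p^*)\le36k\log(kT)$. Also $-\Phi_1(p_1)\le2\sqrt k\sum_i\sqrt{p_{1i}}\le2k$.

We have $\mathbb E[y_t-c_te_{A_t}\mid\mathcal F_{t-1}]=\ell_t$ and $\langle\ell_t,p^*-e_a\rangle\le2/T$. Hence
$$\mathsf{Reg}_T(a)\le2+\mathbb E\sum_t\langle y_t,p_t-p^*\rangle+\mathbb E\sum_tc_t\big(p^*_{A_t}-x_t\big).$$
By (4), $\mathbb Ec_t\le\mathbb E[1/x_t]=k$. Replacing $p^*_{A_t}$ by $\mathbb 1[A_t=a]$ therefore costs at most $1$ in total. Lemma 1, (6), (5), and $T\ge k$ complete the proof. ∎

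## Appendix D. Proof of Lemma 4

For $t=0,\dots,T$, define
$$S_{ti}=3k+\sum_{s\le t:\,A_s=i}w_s(\ell_{si}-\mu_i)^2,\qquad U_{ti}=3k+\sum_{s\le t}(\ell_{si}-\mu_i)^2.$$
With respect to $(\mathcal F_t)$, the process $S$ is adapted and $U$ is predictable.

**Step 1: the hints compete with $\mu$.** If $A_t=i$, the update identity for weighted variances [16] reads
$$\frac{wW}{W+w}\,d^2=w(\ell_{ti}-\mu_i)^2+W_{ti}(m_{ti}-\mu_i)^2-W_{t+1,i}(m_{t+1,i}-\mu_i)^2.$$
The left side is at least $wd^2/2$, because $w\le W$. Summing over rounds and using $W_{1i}\mu_i^2\le k$ gives
$$\beta_{t+1,i}^2\le2S_{ti}.\tag{7}$$

**Step 2: a second-moment bound for one arm.** Fix $i$, omit it from the notation, and let $\xi_t=S_t-S_{t-1}$. Since $w_t\le1/x_t$, we have $\mathbb E[\xi_t\mid\mathcal F_{t-1}]\le U_t-U_{t-1}$. The clipping and (7) give $\xi_t\le\beta_{ti}^2\le2S_{t-1}$, so $S_t^2-S_{t-1}^2\le4S_{t-1}\xi_t$. For a stopping time $\tau\le T$, it follows that
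$$\mathbb ES_\tau^2\le9k^2+4\,\mathbb E\sum_{t\le\tau}S_{t-1}(U_t-U_{t-1})\le9k^2+4\,\mathbb E[S_\tau(U_\tau-3k)]\le4\,\mathbb E[S_\tau U_\tau].$$
Since $S_\tau$ is bounded, Cauchy–Schwarz yields $\mathbb ES_\tau^2\le16\,\mathbb EU_\tau^2$. By Lemma 2, for every $u>0$,
$$\mathbb P(S_{\tau i}>u^2)\le2\,\mathbb E\min\{1,16U_{\tau i}^2/u^4\}.\tag{8}$$

**Step 3: the number of arms above a level.** Fix $u>0$. Summing (8) over $i$ shows that Lemma 2 applies again, now to
$$X_t=|\{i:S_{ti}>u^2\}|,\qquad Y_t=2\sum_i\min\{1,16U_{ti}^2/u^4\}.$$
Put $g_i=2\sqrt{U_{Ti}}$, and note that $\min\{1,z^4\}\le\sum_{j\ge1}16^{1-j}\,\mathbb 1[z>2^{-j}]$ for $z\ge0$. We obtain
$$\mathbb E\sqrt{N_{\sqrt{S_T}}(u)}\le4\sqrt2\;\mathbb E\sqrt{\sum_i\min\{1,(g_i/u)^4\}}\le4\sqrt2\sum_{j\ge1}4^{1-j}\,\mathbb E\sqrt{N_g(2^{-j}u)}.$$
Integrating over $u$ and using $\sum_{j\ge1}4^{1-j}2^j=4$ gives $\mathbb E\|\sqrt{S_T}\|_{2,1}\le32\sqrt2\,\mathbb E\|\sqrt{U_T}\|_{2,1}$. The lemma follows from (7) and the bound $\|\sqrt{U_T}\|_{2,1}\le\Lambda(V(\mu))+\sqrt3\,k$. ∎

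## Appendix E. Proof of Theorem 2 in the remaining regimes

We use the self-bounding technique [15, 19]. Let $P_i=\mathbb E\sum_tp_{ti}$ and $\lambda\in(0,1/2]$. We apply Lemma 3 with $a=a^*$ and group the rounds by the arm played.

**Suboptimal arms.** Fix $i\ne a^*$ and drop the nonpositive terms $-c_tx_t$. Since $xw\le1$, the AM–GM inequality gives, for all $\nu\ge0$ and $\theta>0$,
$$\frac{\sqrt x\,w\nu}{2\beta}\le\theta+\frac{w\nu^2}{16\theta\beta^2}.\tag{9}$$
By (3), $\delta\psi(x)\le\sqrt x\,wd^2/(2\beta)$. Taking $\nu=d^2\le4$ in (9) and using (5), we get in any regime
$$\mathbb E\sum_{t:A_t=i}\delta_t\psi(x_t)\le\theta P_i+O(\log T)/\theta.\tag{10}$$

In the stochastic regime this can be sharpened. Let $\varepsilon_t=m_{ti}-\mathbb E\ell_{ti}$, and let $\mathbb E_t'$ denote expectation given the first $t-1$ rounds and $A_t$. On $\{A_t=i\}$, the quantities $x,w,\beta$ are determined by this conditioning. Moreover, $\nu_t:=\mathbb E_t'[d^2]=\sigma_i^2+\varepsilon_t^2\le4$, so $\nu_t^2\le\sigma_i^2\nu_t+4\varepsilon_t^2$. Taking $\nu=\nu_t$ in (9) gives
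$$\mathbb E_t'[\delta\psi(x)]\le\theta+\frac1{16\theta}\Big(\sigma_i^2\,\mathbb E_t'[\zeta_t]+\frac{4w\varepsilon_t^2}{\beta^2}\Big).$$

To sum the last term, let $\Pi_t=W_{ti}\varepsilon_t^2/\beta_{ti}^2$. Then $\Pi_1\le1/4$, and $\Pi_t$ changes only when $A_t=i$. In that case, using $\beta_{t+1,i}\ge\beta$, $w\le W$, and $w\le\beta^2/4$,
$$\mathbb E_t'[\Pi_{t+1}]\le\frac{W^2\varepsilon_t^2+w^2\sigma_i^2}{(W+w)\beta^2}\le\Pi_t-\frac{w\varepsilon_t^2}{2\beta^2}+\frac{\sigma_i^2\,w}{4(W+w)}.$$
By (5), $\mathbb E\sum_{t:A_t=i}w_t\varepsilon_t^2/\beta_{ti}^2\le\frac12+\frac12\sigma_i^2\log(1+T)$. Hence
$$\mathbb E\sum_{t:A_t=i}\delta_t\psi(x_t)\le\theta P_i+O(1+\sigma_i^2\log T)/\theta.\tag{11}$$

**The optimal arm.** A round with $A_t=a^*$ contributes at most $\delta(K\bar x^{3/4}+\sqrt k\,\bar x)$. Fix $B>0$. The rounds with $\beta\le B$ have $\sum\delta\le\sqrt2B$, so they contribute $O(\sqrt kB)$.

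For $\beta>B$, Young's inequality gives $K\bar x^{3/4}\le\bar x\beta/B+K^4B^3/\beta^3$. Such a round therefore contributes at most
$$\frac{2\sqrt k}B\,\bar x\beta\delta+K^4B^3\frac\delta{\beta^3}.$$
By (3), $\beta\delta\le2/x$, so $\mathbb E\sum_{t:A_t=a^*}\bar x\beta\delta\le2\sum_{i\ne a^*}P_i$. Since $\beta+\delta\le\sqrt2\beta$, the sum of $\delta/\beta^3$ over these rounds is at most $2\sqrt2\int_B^\infty u^{-3}du=\sqrt2/B^2$. The total contribution of $a^*$ is thus at most
$$\frac{4\sqrt k}B\sum_{i\ne a^*}P_i+O(\sqrt kB).$$

**Conclusion.** Take $\theta=\lambda\Delta_i/(2K)$ for arm $i$, and $B=8\sqrt k/(\lambda\Delta_{\min})$. Then
$$\mathsf{Reg}_T\le\lambda\sum_i\Delta_iP_i+O\Big(\frac1\lambda\Big(\sum_{i\ne a^*}\frac{M_i}{\Delta_i}+\frac k{\Delta_{\min}}\Big)+k\log T\Big),$$
where $M_i=\log T$ by (10), or $M_i=1+\sigma_i^2\log T$ by (11) in the stochastic regime.

In the stochastic regime, $\sum_i\Delta_iP_i=\mathsf{Reg}_T$, and $\lambda=1/2$ gives the claim. Under the self-bounding constraint, $\sum_i\Delta_iP_i\le\mathsf{Reg}_T+C$ and $k\log T=O(\mathcal R)$, and $\lambda=\min\{1/2,\sqrt{\mathcal R/C}\}$ gives the claim. ∎

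## Appendix F. Proof of Theorem 4

Assume $v_1>0$, and set $v_j=0$ for $j>k$. Let $R=\lfloor\log_8k\rfloor$ and $\Sigma=\sum_{r=1}^R\sqrt{8^rv_{8^r}}$. Grouping the indices $8^r\le j<8^{r+1}$ gives
$$\Lambda(v)\le\sqrt8\,\big(\sqrt{v_1}+\Sigma\big).$$
We construct one admissible adversary with regret at least $\sqrt{v_1/8}$ and, if $R\ge1$, another with regret at least $\Sigma/50$. This suffices, because $\sqrt8(\sqrt8+50)<150$.

### F.1 The first adversary

Let $n=\lceil v_1\rceil$. For $n$ rounds, give arm 1 the losses $\pm\sqrt{v_1/n}$ with independent fair signs. All other losses are zero. The learner's expected loss is zero. By Khintchine's inequality, the expected total loss of the best arm is at most $-\frac12\sqrt{v_1/2}$. Hence some fixed sign sequence has regret at least $\sqrt{v_1/8}$.

### F.2 One stage of the second adversary

Draw a hidden arm $I$ uniformly from $[8^R]$. The stages are indexed by $r=R,R-1,\dots,1$. Stage $r$ has a candidate set $\mathcal S\ni I$ of size $M=8^r$, starting from $\mathcal S=[8^R]$. Set
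$$h=h_r=v_{8^r}-v_{8^{r+1}},\qquad n=\max\{M,\lceil h\rceil\},\qquad\varepsilon=\sqrt{h/n}\le1,\qquad\rho=\tfrac18\sqrt{M/n}\le\tfrac18.$$
The stage lasts $n$ rounds. Each $i\in\mathcal S$ carries a number $Z_i$, which equals $1$ at the start of the stage. The arm is *active* while $Z_i\in[1/2,2]$. In each round:

- Every active arm $i$ has loss $\varepsilon\xi_i$, where the $\xi_i\in\{\pm1\}$ are fresh independent signs. The sign has mean $-\rho$ if $i=I$, and mean $0$ otherwise.
- Every other arm has loss zero.
- If the learner plays an active arm $i$, then $Z_i$ is multiplied by $1-\rho\xi_i$.

An inactive arm stays inactive for the rest of the stage, and $Z_i\in[7/16,9/4]$ throughout.

The *public history* consists of the learner's random seed, its actions, the signs of the active arms it played, and the candidate sets so far. We maintain the following invariant: at the start of each stage, $I$ is uniform on $\mathcal S$ given the public history.

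Condition on the public history at the start of the stage. Let $\mathbb P_0$ be the law of the stage's public history when all signs are fair. The set of active arms is determined by that history, so $Z_i$ is the likelihood ratio of the hypothesis $I=i$ against $\mathbb P_0$.

Under $\mathbb P_0$, each $Z_i$ is a martingale. In each round at most one of them moves, and by at most $2\rho$. Hence, at every time in the stage,
$$\sum_{i\in\mathcal S}\mathbb E_0(Z_i-1)^2\le4\rho^2n=M/16.$$
An inactive candidate has $|Z_i-1|>1/2$, so the $\mathbb P_0$-expected number of inactive candidates is at most $M/4$. Therefore, in each round $t$ of the stage, with $Z_i$ evaluated before that round,
$$\mathbb P(I\text{ active},\,A_t\ne I)=\frac1M\sum_{i\in\mathcal S}\mathbb E_0\big[Z_i\,\mathbb 1[i\text{ active},\,A_t\ne i]\big]\ge\frac1{2M}\Big(\frac{3M}4-1\Big)\ge\frac14.$$
Since $\mathbb E[\ell_{tA_t}-\ell_{tI}]=\varepsilon\rho\,\mathbb P(I\text{ active},\,A_t\ne I)$, the expected regret against $I$ in this stage is at least
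$$\frac{n\varepsilon\rho}4=\frac{\sqrt{Mh}}{32}.\tag{12}$$

### F.3 Restoring the invariant

At the end of the stage, the posterior of $I$ is $\pi_i=Z_i/\sum_jZ_j$. It satisfies $\pi_i\le36/(7M)\le1/M'$, where $M'=M/8$. Thus $M'\pi$ lies in the polytope $\{z\in[0,1]^{\mathcal S}:\sum_iz_i=M'\}$, whose vertices are the indicator vectors of the $M'$-subsets. So we can write
$$M'\pi=\sum_{\mathcal S'}\omega_{\mathcal S'}\mathbf 1_{\mathcal S'}$$
with probability weights $\omega$ that depend only on $\pi$.

Given $I=i$, the adversary draws the next candidate set $\mathcal S'\ni i$ with probability $\omega_{\mathcal S'}/(M'\pi_i)$. The pair $(i,\mathcal S')$ then has conditional probability $\omega_{\mathcal S'}/M'$ for each $i\in\mathcal S'$. Hence $I$ is uniform on $\mathcal S'$ given the enlarged public history, as required.

### F.4 Summing over the stages

**Length.** The stages take at most $\sum_r(h_r+8^r)\le v_1+2k\le T$ rounds. All later losses are zero.

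**Profile.** An arm whose last stage as a candidate is $r$ has $V_i\le\sum_{r'\ge r}h_{r'}=v_{8^r}$. Given $j\le8^R$, let $r\ge1$ be minimal with $8^r\ge j$. Fewer than $j$ arms are candidates after stage $r$, so $V_{(j)}\le v_{8^r}\le v_j$. For $j>8^R$, we have $V_{(j)}=0$.

**Regret.** By (12) and $\sqrt{h_r}\ge\sqrt{v_{8^r}}-\sqrt{v_{8^{r+1}}}$, the expected regret against $I$ is at least
$$\frac1{32}\sum_{r=1}^R\sqrt{8^rh_r}\ge\frac{1-8^{-1/2}}{32}\,\Sigma\ge\frac\Sigma{50}.$$
This is an average over $I$. So for some fixed arm $i$, the adversary run with $I=i$ has $\mathsf{Reg}_T(i)\ge\Sigma/50$. ∎

## Appendix G. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $L=\sum_iv_i$ and $n_i=\min\{k,L/v_i\}$, so that $\sum_i1/n_i\le2$. Run Algorithm 1 with $c_t=\sqrt{n_{A_t}}\,\delta_t$. Lemma 3 and the inequality $K\sqrt x-x\sqrt n\le K^2/(4\sqrt n)$ give
$$\mathsf{Reg}_T(a)\le\frac{K^2}4\sum_i\frac{\mathbb E\beta_{T+1,i}}{\sqrt{n_i}}+\sqrt{n_a}\,\mathbb E\beta_{T+1,a}+O(k\log T).$$
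By (7) with $\mu=0$, we have $\mathbb E\beta_{T+1,i}^2\le6k+2v_i$. By Cauchy–Schwarz, the sum over $i$ is at most $\sqrt{2(6k^2+2L)}$. The second term is at most $\sqrt{6k^2+2L}$. ∎

*Proof of Proposition 2.* We may assume $A\le k\log T$. Let $N=\lfloor\log_4T\rfloor$. In the base sequence, every arm $i\ge2$ has loss $2^{-N}$ in the first $4^N$ rounds, and all other losses are zero. This sequence has $L_2\le k$.

For each integer $j\in[N/2,N-1]$, split the rounds in $(2^{N+j},2^{N+j+1}]$ into $2^{N-3}$ windows of length $n=2^{j+3}\ge T^{1/4}$. Fix a window and an arm $i\ge2$, and let $q$ be the probability that the learner plays $i$ in this window on the base sequence.

Modify the sequence so that arm $i$ has loss $-1$ in the window and all losses after the window are zero. The probability of playing $i$ in the window is still $q$, because the observations agree until this happens. Arm $i$ now has total loss at most $2^{j+1}-n=-3n/4$, while the learner's expected loss is at least $-qn$. Hence
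$$n\big(\tfrac34-q\big)\le K'\sqrt{k+n}+k\log T,$$
which forces $q\ge1/2$ for large $T$.

Summing over arms and windows, the regret on the base sequence is at least
$$2^{-N}\,(k-1)\,\lfloor N/2\rfloor\,2^{N-4}=\frac{(k-1)\lfloor N/2\rfloor}{16}.$$
It is also at most $K'\sqrt k+A$. Since $32\log4<50$, the claim follows for large $T$. ∎
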